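# A Short Proof that Cutoff Mechanisms Are Optimal under Perfect Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher lets students announce their own scores and checks some of the announcements. Honesty must be a dominant strategy, an honest student must receive at least her true score, and no grade may fall below a fixed floor. Which rules best trade the number of checks against grade inflation? Meir, Wagner and Ben-Porat showed that when checks are perfect, every such rule is weakly dominated by a member of a one-parameter family of cutoff mechanisms.

We prove their theorem with one chain of inequalities. The cutoff is the infimum of the honest expected grades, capped at 1. With this choice there is no auxiliary mechanism to construct and no best lie to find, and the comparison holds for each type separately.

**Keywords:** mechanism design; costly verification; auditing

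## 1 Introduction

A principal wants to grade agents by their competence, which only they know. She can audit their reports, but audits are costly and penalties are bounded. She can also make lying less attractive by grading weak agents generously, at the price of accuracy.

Meir, Wagner and Ben-Porat [6] determined the best way to combine these two tools when an audit reveals the truth and honest agents may never be undergraded. The principal picks a cutoff $\gamma$. Reports up to $\gamma$ receive the grade $\gamma$ with no audit, and higher reports are audited just often enough that a liar expects $\gamma$. Their main result [6, Theorem 3.4] says that no valid mechanism improves on this family. This note gives a simpler proof of that result.

### 1.1 Related Work

The model, the cutoff mechanisms and the theorem all come from [6], whose proof is the only earlier one we know. That proof replaces the given mechanism by one that punishes every detected lie maximally, checks that the replacement is valid and no worse, and takes the payoff of its best lie as the cutoff. It is already fairly short, and we keep its last step, which solves a linear inequality for the audit probability. Our saving lies in removing the steps that lead up to it.

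**Mechanism design with verification.** Optimal random auditing goes back at least to Border and Sobel [2] and Mookherjee and Png [7]. Closer to the present model, Brzustowski and Erlanson [3] allocate a divisible good under limited auditing capacity, and also obtain random audits above a cutoff.

Our choice of cutoff is borrowed from the literature on allocation with costly verification. Ben-Porath, Dekel and Lipman [1] summarize incentive constraints through the infimum, over types, of the truthful allocation probability. The device reappears in Erlanson and Kleiner [4, Lemma 1] and Hu and Li [5, Section 3.1]. We apply it to grades, without relying on any result of those papers.

### 1.2 Our Contribution

Section 2 recalls the model. Section 3 proves the theorem of [6] in its original setting of deterministic verification, for every type set in $[0,1]$ and every penalty bound. It then compares the two proofs. Section 4 notes that the same argument gives lower bounds on bias and auditing under noisy verification, with the relaxed requirements that [6] uses there. We do not claim that those bounds are tight.

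## 2 Setting

An agent has a private type $t$ in a nonempty set $\mathcal T\subseteq[0,1]$. She submits a report $\hat t\in\mathcal T$ and seeks to maximize her expected grade. An audit returns a score $s\in\mathcal T$. Until Section 4, verification is *deterministic*, meaning that $s=t$.

**Mechanisms.** A mechanism $M$ audits the report $\hat t$ with probability $q_{\hat t}$. It assigns the grade $M_G(\hat t,s)\in\mathbb R$ after an audit, and $M_G(\hat t,\bot)\in\mathbb R$ otherwise. As in [6, Section 3.1], the same rule is applied to each agent separately, so we consider one agent and hold any external parameters fixed. A type $t$ who reports $\hat t$ expects

$$
\bar g_t(\hat t)=(1-q_{\hat t})\,M_G(\hat t,\bot)+q_{\hat t}\,M_G(\hat t,t). \tag{1}
$$

We write $\bar g_t:=\bar g_t(t)$.

**Hard requirements.** Fix a penalty bound $\xi\ge0$. A mechanism is *valid* if it meets three conditions.

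- **HR1.** Honesty is optimal: $\bar g_t\ge\bar g_t(\hat t)$ for all $t,\hat t\in\mathcal T$.
- **HR2.** Every realized grade of an honest type $t$ is at least $t$.
- **HR3.** No realized grade, after any report, is below $-\xi$.

An outcome of probability zero has weight zero in (1), so it does not matter whether HR2 and HR3 are imposed on it.

**Soft requirements.** Given a type distribution $p$, the principal would like the audit rate, the expected bias and the maximal bias to be small:

$$
\operatorname{ver}(M,p)=E_{t\sim p}[q_t],\qquad
\operatorname{bias}(M,p)=E_{t\sim p}[\bar g_t-t],\qquad
\mathbf B(M)=\sup_{t\in\mathcal T}\,(\bar g_t-t).
$$

If $p$ is not discrete, we assume that the integrands are measurable. Nothing below changes if the supremum is restricted to the support of $p$.

## 3 Deterministic Verification

**Definition 3.1 (Domination and efficiency).** One mechanism *weakly dominates* another if, for every $p$, it is no worse in any of the three soft requirements. The domination is *strict* if some comparison is strict. A valid mechanism is *efficient* if no valid mechanism strictly dominates it.

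### 3.1 The Cutoff Mechanisms

For $\gamma\in[0,1]$, the *Monotone-Cutoff Verification* mechanism $\mathcal M^\gamma$ of [6] audits a report $t$ with probability

$$
q^\gamma_t=\begin{cases}0,&t\le\gamma,\\[2pt] \dfrac{t-\gamma}{t+\xi},&t>\gamma.\end{cases}
$$

The grade is $\max\{t,\gamma\}$ if the report is not audited, $t$ if an audit confirms it, and $-\xi$ if an audit refutes it. In particular, an honest type $t$ always receives $\max\{t,\gamma\}$. For completeness we repeat the check of validity.

**Proposition 3.2 ([6]).** *For each $\gamma\in[0,1]$, the mechanism $\mathcal M^\gamma$ satisfies HR1–HR3.*

*Proof.* The grades just listed satisfy HR2 and HR3. A false report $t\le\gamma$ earns $\gamma$, and a false report $t>\gamma$ earns $t-q_t^\gamma(t+\xi)=\gamma$ in expectation. Honesty earns at least $\gamma$, which gives HR1. ∎

**Theorem 3.3 ([6, Theorem 3.4], stated type by type).** *Let $M$ be valid under deterministic verification, and put*

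$$
\gamma:=\min\Big\{1,\ \inf_{u\in\mathcal T}\bar g_u\Big\}.
$$

*Then $\gamma\in[0,1]$, and every $t\in\mathcal T$ satisfies*

$$
\bar g_t\ge\max\{t,\gamma\}\qquad\text{and}\qquad q_t\ge q_t^\gamma. \tag{2}
$$

*Consequently $\mathcal M^\gamma$ weakly dominates $M$.*

The idea is that every report must be audited often enough to deter the worst-off honest agents.

*Proof.* HR2 gives $\bar g_t\ge t\ge0$ for all $t$. Hence $\gamma\in[0,1]$, and the first inequality in (2) holds by the choice of $\gamma$.

The second inequality is trivial for $t\le\gamma$, so let $t>\gamma$. Then $\gamma<1$, so $\gamma$ equals the infimum. Any agent who reports $t$ receives at least $t$ when not audited, since she then gets the same grade as an honest type $t$ (HR2). When audited she receives at least $-\xi$ (HR3). By HR1,

$$
\gamma\;=\;\inf_{u}\bar g_u\;\ge\;\inf_u\bar g_u(t)\;\ge\;(1-q_t)\,t-q_t\,\xi. \tag{3}
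$$

As $t+\xi>0$, this says that $q_t\ge(t-\gamma)/(t+\xi)=q_t^\gamma$.

Each soft requirement is nondecreasing in the values $\bar g_t$ and $q_t$, so (2) gives domination. ∎

The converse statement, that cutoff mechanisms cannot be improved [6, Corollary 3.5], also follows from (2).

**Corollary 3.4.** *Under deterministic verification, $\mathcal M^\gamma$ is efficient whenever $\inf\mathcal T\le\gamma\le\sup\mathcal T$.*

*Proof.* Let a valid $M$ weakly dominate $\mathcal M^\gamma$. Taking $p$ to be a point mass gives $\bar g_t\le\max\{t,\gamma\}$ and $q_t\le q_t^\gamma$ for each $t$. Let $\delta$ be the cutoff that Theorem 3.3 assigns to $M$. Then $\delta\le\inf_t\max\{t,\gamma\}=\gamma$.

If $\delta<\gamma$, some type $t$ exceeds $\delta$, and (2) gives $q_t\ge q_t^\delta>q_t^\gamma$, a contradiction. So $\delta=\gamma$. By (2), the two mechanisms have the same audit probabilities and the same honest expected grades, so the domination is not strict. ∎

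For $\mathcal T=[0,1]$ the corollary covers every cutoff. For other type sets the restriction is needed. Raising a cutoff $\gamma<\inf\mathcal T$ to $\inf\mathcal T$ saves audits without adding bias, and lowering a cutoff $\gamma>\sup\mathcal T$ to $\sup\mathcal T$ reduces bias without adding audits.

### 3.2 Comparison with the Original Proof

The proof of Theorem 3.3 dispenses with three parts of the argument in [6].

**The auxiliary mechanism.** The original proof raises all penalties to the maximum, so that the payoff of a lie no longer depends on who tells it. It must then show that this change preserves validity and harms no objective. Inequality (3) needs only a lower bound on that payoff, which holds in $M$ itself.

**The best lie.** The original cutoff $\tilde\gamma$ is the largest payoff of a lie in the auxiliary mechanism. Using it in full generality requires three small additional arguments:

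- The maximum need not be attained when $\mathcal T$ is infinite.
- A maximizing report is not a lie for the type that equals it, so that type needs separate treatment.
- The value $\tilde\gamma$ can leave $[0,1]$ on either side. Auditing everyone gives $\tilde\gamma=-\xi$, and paying everyone 2 without audits gives $\tilde\gamma=2$.

Each point is easily handled, but in our proof only the cap at 1 remains. The infimum need not be attained, the case $u=t$ is included in (3), and HR2 makes the cutoff nonnegative.

**The three separate comparisons.** The original proof computes each soft requirement for $\mathcal M^\gamma$ and bounds the three in turn. Here the comparison of grades is built into the definition of $\gamma$, the comparison of audits is (3), and no distribution enters either one.

## 4 Noisy Verification

Suppose now that an audit of type $t$ returns a random score $s\sim T_t$ with mean $t$. Fix one such distribution for each type, and replace $M_G(\hat t,t)$ in (1) by $E_{s\sim T_t}[M_G(\hat t,s)]$, which we assume to be finite. Following [6], weaken HR2 as follows.

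- **HR2′.** An unaudited report $\hat t$ receives at least $\hat t$, and $\bar g_t\ge t$ for every type $t$.

Punishing every mismatch between report and score would now hurt honest agents, so the auxiliary mechanism of the original proof need not satisfy HR2′. Our argument never modifies the mechanism, and it carries over.

**Proposition 4.1.** *Under noisy verification, every mechanism satisfying HR1, HR2′ and HR3 obeys (2) with $\gamma=\min\{1,\inf_u\bar g_u\}\in[0,1]$.*

*Proof.* The proof of (2) used HR2 only through the two statements in HR2′. Its only claim about an audited agent was that her grade is at least $-\xi$, and this remains true after averaging over $s$. ∎

This is only a lower bound, since $\mathcal M^\gamma$ itself may violate the hard requirements when audits are noisy.

## 5 Conclusion

With perfect audits, the optimality of cutoff mechanisms comes down to one number, the infimum of the honest expected grades. It bounds every honest expected grade from below by definition, and it bounds every audit probability from below through (3). The mechanism with that cutoff, capped at 1, meets both bounds in (2) at every type. The argument does not determine the optimal tradeoff under noisy verification, which [6] poses as an open problem.

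## References

[1] E. Ben-Porath, E. Dekel and B. L. Lipman. Optimal allocation with costly verification. *American Economic Review* 104(12):3779–3813, 2014.

[2] K. C. Border and J. Sobel. Samurai accountant: A theory of auditing and plunder. *Review of Economic Studies* 54(4):525–540, 1987.

[3] T. Brzustowski and A. Erlanson. Optimal allowance with limited auditing capacity. Working paper, 2024.

[4] A. Erlanson and A. Kleiner. Optimal allocations with capacity constrained verification. arXiv:2409.02031, 2024.

[5] G. Hu and Y. Li. Vertical assignment with costly verification. arXiv:2612.01204, 2026.

[6] R. Meir, J. Wagner and O. Ben-Porat. Truthful reporting of competence with minimal verification. In *Proc. of the 25th International Conference on Autonomous Agents and Multiagent Systems (AAMAS)*, 2026. arXiv:2602.14076.

[7] D. Mookherjee and I. Png. Optimal auditing, insurance, and redistribution. *Quarterly Journal of Economics* 104(2):399–415, 1989.
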